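# Distributed Kernelized Contextual Bandits with a Regret Guarantee for Every Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for distributed kernelized contextual bandits bound the regret summed over all $N$ clients. We ask whether some group of clients could secure a better rate by leaving and collaborating only among themselves. For the pooled ridge estimator it can, by a factor of nearly $\sqrt N$, whatever the exploration coefficient. We give one protocol under which all $2^N$ coalitions $S$ simultaneously have regret $\tilde O((1+\gamma(S))\sqrt{|S|T})$, where $\gamma(S)$ is the information gain of the coalition's own arms. Candidate sets may be infinite and adaptively chosen. The protocol needs $\tilde O(\gamma\min\{\gamma,\sqrt N\})$ synchronizations, where $\gamma$ is the overall information gain. Its communication is polylogarithmic in $T$ for linear and Gaussian kernels. The quadratic dependence is necessary: for the linear kernel in dimension $d$ and $N\ge d^2$, protecting every coalition takes $\tilde\Theta(d^2)$ synchronizations, whereas $\tilde O(d)$ suffice for total regret.

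## 1 Introduction

In distributed kernelized contextual bandits, $N$ clients learn one reward function in a reproducing kernel Hilbert space (RKHS). Each acts $T$ times and exchanges messages through a server. By communicating Nyström-embedded statistics, Li et al. (2022) obtained total regret $\tilde O(\gamma_{NT}\sqrt{NT})$ at communication cost $\tilde O(N^2\gamma_{NT}^3)$, where $\gamma_{NT}$ is the maximum information gain. Their experiments use two extreme baselines: one shared model, and $N$ separate models.

Between these extremes lie all other ways of dividing the clients into smaller federations. A coalition $S$ that runs KernelUCB on its own data is guaranteed regret $\tilde O((1+\gamma(S))\sqrt{|S|T})$. If its members face similar arms, $\gamma(S)$ can be far smaller than $\gamma_{NT}$. *Can a communication efficient protocol give every coalition this stand-alone rate at once?*

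Three obstacles arise. First, outsiders can bias a shared estimator even when all their data are genuine. Second, keeping one confidence ellipsoid per coalition requires a union bound that adds $\log\binom N{|S|}$ to the squared radius, which typically cancels the benefit of collaboration. Third, compressed statistics can be accepted or rejected only in batches. Rejecting a batch after seeing its arms introduces bias, because later arms can depend on earlier noise.

We answer the question affirmatively. We describe each coalition by a short Nyström dictionary, so the union bound costs its information gain instead of its size. Each dictionary weights every batch before the batch's rewards are drawn, and a client earns large weights only by first contributing useful data. We also prove a lower bound on synchronizations that matches our protocol up to logarithms in large federations. The results concern regret and communication. The protocol is not computationally efficient.

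## 2 Related Works

Event-triggered protocols for time-varying candidate sets were developed for linear rewards by Wang et al. (2020) and He et al. (2022), and for kernels by Li et al. (2022, 2023). Communication can be reduced further for stochastic contexts (Amani et al., 2022) or a fixed domain (Pavlovic et al., 2024). These guarantees concern total regret and scale with the complexity of the whole problem. Barnea et al. (2024) bound individual regret in cooperative multi-armed bandits. We know of no earlier protocol with simultaneous stand-alone rates, nor of a communication lower bound for this requirement.

The closest work in motivation is Raghavan et al. (2018), who showed that one population can increase another's regret under LinUCB. They also showed that no algorithm matches the better of the pooled and separate runs on every instance. We therefore compare regret guarantees, not realized regrets. Foster et al. (2021) adapt to the average dimension of the candidate sets, but their bound retains the regret of a global regression oracle.

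The closest work in method is Janz et al. (2020), who localize kernel confidence bounds to a prescribed hierarchy of cubes. Valko et al. (2013) avoid the global information gain in the radius when candidate sets are finite and oblivious. Under adaptive designs, dimension-dependent error is real (Lattimore, 2023; Lin et al., 2023), and Lemma 1 exploits this known phenomenon.

We borrow width levels from Auer (2002), local dictionaries from Engel et al. (2004), and the variance-sum rule from Calandriello et al. (2020) and Li et al. (2022). Our union bound follows the idea of sample compression (Littlestone and Warmuth, 1986). Lemma 12 adapts residual sampling (Bhaskara et al., 2019) and the analysis of randomly pivoted Cholesky (Chen et al., 2022).

## 3 Preliminaries

We formulate the problem and then show why pooling all data does not solve it.

### 3.1 Distributed Kernelized Contextual Bandit Problem

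There are $n=NT\ge2$ steps. Each client acts in $T$ of them, in an arbitrary order; round-robin is a special case. At step $t$, the acting client sees $t$ and a candidate set $\mathcal A_t\subseteq\mathcal A\subseteq\mathbb R^d$. It chooses $x_t\in\mathcal A_t$ and observes $y_t=f(x_t)+\eta_t$. The set $\mathcal A_t$ may depend on $f$ and on the entire past. We assume that maxima over it are attained.

**Kernelized Reward Function.** The RKHS is separable, with feature map $\phi$, and we write $\phi_t=\phi(x_t)$. We normalize so that $\|\phi(x)\|\le1$ and $\|f\|\le1$, and use ridge parameter $1$.

Let $\mathcal F_t$ contain everything up to and including the choice of $x_t$. Given $\mathcal F_t$, the noise $\eta_t$ is zero-mean and $1$-sub-Gaussian. Li et al. (2022) state this condition for a client's own history. We use the joint history, as the self-normalized inequality requires.

**Regret and Communication Cost.** Let $\mathcal N(S)$ be the steps of the clients in $S\subseteq[N]$, and define
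$$R(S)=\sum_{t\in\mathcal N(S)}\Big(\max_{x\in\mathcal A_t}f(x)-f(x_t)\Big),\qquad \gamma(S)=\tfrac12\ln\det\Big(I+\sum_{t\in\mathcal N(S)}\phi_t\phi_t^\top\Big).$$
Put $\gamma=1+\gamma([N])$. We write $\gamma_m$ for the maximum information gain of $m$ points, with repetitions allowed.

After its step, the acting client may call a *synchronization*, during which all clients exchange messages with the server. No messages are sent at other times. An *epoch* consists of the steps after one synchronization, up to and including the next call or the horizon. We count the synchronizations $B$ and the transmitted scalars $C$.

Fix $\delta\in(0,1)$, $L=\ln(4n/\delta)$ and $h=\lceil\log_2n\rceil\le2L$. The notation $\tilde O$ hides powers of $L$.

### 3.2 Pooled Kernel UCB

The fully communicating baseline, One-KernelUCB, maximizes $\hat\mu_{t-1}(x)+\alpha_t\hat\sigma_{t-1}(x)$, using the ridge mean and standard deviation computed from all past data.

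**Lemma 1 (Pooling can harm a coalition).** *Let $T\ge8$ and $1\le s\le N/16$. There is a round-robin instance with the linear kernel on $\mathbb R^N$, and a coalition $S$ of $s$ clients whose candidate sets lie on one line through the origin, with the following property. For every rule choosing $\alpha_t\ge0$, with probability $1-O(1/N)$, One-KernelUCB incurs*
$$R(S)=\Omega\big(\min\{sT,\sqrt{NsT}\}\big).$$

**Remark 2.** On its own, this coalition would have regret $\tilde O(\sqrt{sT})$. The loss comes from the center of the confidence set, so tuning its radius cannot help.

## 4 Coalition Kernel UCB

### 4.1 Algorithm

**Arm Selection.** All clients hold a confidence set $\mathcal C$, defined below, that changes only at synchronizations. The acting client chooses an arm and computes its width:
$$x_t\in\arg\max_{x\in\mathcal A_t}\sup_{g\in\mathcal C}g(x),\qquad \omega_t=\sup_{g,g'\in\mathcal C}\big(g(x_t)-g'(x_t)\big).\tag{1}$$
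The step has *level* $j\in\{0,\dots,h\}$ if $\Delta_j<\omega_t\le2\Delta_j$, where $\Delta_j=2^{-j}$. Steps of smaller width are discarded. If $\mathcal C$ is empty, the client plays any arm and discards the step.

The level-$j$ steps of one client form a *stream*. Let $\nu_t$ be the position of step $t$ in its stream.

**Local Statistics.** A client adds $x_t$ to its local dictionary if the squared distance from $\phi_t$ to the dictionary's span exceeds $1/n$. Let $z_t$ be the projection of $\phi_t$ on the updated span. Then $\|z_t\|\le1$ and $\|\phi_t-z_t\|^2\le1/n$.

Each stream is divided into consecutive *stages* $a=0,1,\dots$. Stage $a$ consists of $2h$ *blocks*, numbered $b=0,\dots,2h-1$, of $2^a$ steps each.

Blocks are divided into *packets*. A packet consists of a first step, its *head*, followed by a possibly empty *tail*. Every block starts with a head. For a head $u$, let $G_u=\sum z_sz_s^\top$, summed over its stream's steps $s\le u$. Subsequent steps of the block join its tail as long as
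$$\sum_{s\in\mathrm{tail}(u)}z_s^\top(G_u+I/n)^{-1}z_s\le1.\tag{2}$$
A step that would violate (2) becomes a new head.

A packet's *record* contains its client, its level, $(u,z_u,y_u)$, its length, and the tail sums $\sum z_sz_s^\top$ and $\sum y_sz_s$. These are stored in the Gram–Schmidt basis of the local dictionary.

**Communication Protocol.** After a level-$j$ step, the client calls a synchronization with probability $\min\{1,L\pi_t\}$, where
$$\pi_t=\min\{\Delta_j^2,\ \Delta_j/\sqrt{\nu_t}\}.\tag{3}$$
Discarded steps have $\pi_t=0$. At a synchronization, clients upload their new dictionary points and their new or changed records. The server forwards these to everyone.

**Confidence Set.** At each head $u$, take the increment of $G_u$ since the stream's previous head (all of $G_u$ for the first head). Diagonalize it by a fixed rule, and split each positive eigenvalue $\lambda$ into $\lceil\lambda\rceil$ equal parts. This writes the increment as $\sum\psi\psi^\top$ with $\|\psi\|\le1$.

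We call these vectors *atoms*, created at time $u$. Their number is at most the increment's rank plus its trace. Each level therefore has at most $2n$ atoms, which we number in order of creation.

A *test* is a pair $(j,D)$, where $D\in[2n]^m$ is a list of level-$j$ atom indices and $1\le m\le n$. Its parameters are
$$\Delta=\Delta_j,\qquad\kappa=mL,\qquad\rho=10^{-7}\Delta^2/\kappa,\qquad H=2\cdot10^8\kappa^2/\Delta^2.$$
Let $Q_u$ project onto the orthogonal complement of the listed atoms created by time $u$. A level-$j$ step $s$ in a packet with head $u$ has *residual* $e_s=\|Q_uz_s\|^2$. Let $E_u$ be the total residual of its stream through step $u$. The test gives step $s$ the weight
$$w_s=\begin{cases}\mathbf 1\{e_s\le\rho\}&\text{in stage }0,\\[2pt] \min\{1,2^{b-h}\}\,\mathbf 1\{E_u\le\rho2^a,\ \nu_u\le H\}&\text{in block }b\text{ of stage }a\ge1.\end{cases}\tag{4}$$
Steps outside level $j$ have weight zero. Define
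$$A_t=I+\sum_{s\le t}w_sz_sz_s^\top,\qquad\hat f_t=A_t^{-1}\sum_{s\le t}w_sy_sz_s,\qquad\alpha_t=2+\sqrt{\ln\det A_t+4\kappa}.$$
If the last synchronization followed step $\tau$ (initially $\tau=0$), set
$$\mathcal C=\{g:\|g\|\le1\}\ \cap\bigcap_{\text{tests}}\{g:\|g-\hat f_\tau\|_{A_\tau}\le\alpha_\tau\}.\tag{5}$$
Weights are constant on packets, and a tail's total residual is $\operatorname{tr}(Q_u\sum z_sz_s^\top)$. Thus the shared records and dictionaries determine (5).

> **Algorithm 1: Coalition-KernelUCB.** At each step:
> 1. Choose an arm and determine its level by (1).
> 2. Observe the reward, and update the local dictionary and packet record.
> 3. Call a synchronization with probability $\min\{1,L\pi_t\}$.
> 4. If one is called, exchange dictionaries and records, and recompute (5).

### 4.2 Theoretical Analysis

For a fixed test, $w_s$ is $\mathcal F_s$-measurable. This makes every test valid despite the adaptive formation of packets.

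**Lemma 3 (Confidence set).** *With probability at least $1-\delta/2$, we have $f\in\mathcal C$ at all times.*

Next, every coalition has a short description.

**Lemma 4 (Coalition dictionary).** *In every run, for every $S$ and $j$, there is a set of level-$j$ atoms whose size, plus the resulting total residual of the level-$j$ steps of $S$, is at most $16\gamma(S)+8$.*

The gradual increase of weights in (4) prevents outsiders from adding much residual without also adding weight. It still gives a stream with small residual a constant fraction of full weight.

**Lemma 5 (Weights).** *Every test satisfies the following.*

*(a) For all $t$, $\sum_{s\le t}w_se_s\le4\rho\sum_{s\le t}w_s+3$.*

*(b) If an initial segment of a level-$j$ stream has length $\nu\le H$, total weight $W$ and total residual $E$, then $\nu\le8W+8hE/\rho$.*

Finally, a test cannot keep collecting steps of large width.

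**Lemma 6 (Total weight).** *If every epoch satisfies $\sum\pi_t\le2$, then every test satisfies $\sum_{s\le n}w_s\le10^6\kappa^2/\Delta^2$.*

**Theorem 7 (Regret and Communication Cost).** *With probability at least $1-\delta$, Coalition-KernelUCB satisfies*
$$R(S)=O\Big((1+\gamma(S))\,L\sqrt{|S|T}\Big)\qquad\text{simultaneously for all }S\subseteq[N],$$
*and*
$$B=O\big(L^4\gamma\min\{\gamma,\sqrt N\}\big),\qquad C=\tilde O\big(N^2q(d+q^2+qB)\big).$$
*Here $q$ is one plus the largest local dictionary size. It satisfies $q\le1+3\gamma_{n^2}$, and $q\le d+1$ for the linear kernel.*

*Proof Sketch.* Lemma 4 supplies a test with $m=O(1+\gamma(S))$. Lemmas 5(b) and 6 then show that $S$ has $O(m^2L^2/\Delta_j^2)$ steps at level $j$. Summing their widths bounds regret. Applying the same count to $[N]$ bounds the sum of (3), and hence $B$. Appendix F gives the complete proof.

**Remark 8.** Total regret is therefore within a logarithmic factor of
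$$\min_{\text{partitions }\mathcal P\text{ of }[N]}\ \sum_{S\in\mathcal P}(1+\gamma(S))\sqrt{|S|T},$$
or smaller. The two trivial partitions recover the guarantees of the two baselines. The rate for a coalition is optimal up to logarithms for linear kernels: give outsiders only the zero arm and apply the $\Omega(d\sqrt{|S|T})$ lower bound of Dani et al. (2008).

The embedded algorithm of Li et al. (2022) has a synchronization bound of $O(N\gamma_{NT})$, and they ask whether it can be improved. Theorem 7 reaches, up to logarithms, the $O(\sqrt N\gamma_{NT})$ count of their raw-data algorithm. Our scalar bound is weaker: for the linear kernel it is at most $\tilde O(N^2d^4)$, against their $\tilde O(N^2d^3)$. For Gaussian kernels on a fixed bounded domain, both are $N^2\,\mathrm{polylog}(n)$.

The quadratic number of synchronizations is needed even to protect only one-dimensional coalitions.

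**Theorem 9 (Lower Bound).** *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$, $\beta\ge2$ and $T\ge1$. Consider any protocol for the linear kernel on the unit ball of $\mathbb R^d$, with standard Gaussian noise and unlimited message sizes. Suppose that, on every instance, each coalition whose candidate sets almost surely lie on one line through the origin has $R(S)\le\beta\sqrt{|S|T}$ with probability at least $0.9$. Then, on some instance,*
$$\mathbb E B\ge10^{-4}\Big\lfloor c\min\Big\{\frac{d^2}{\beta^2},\frac N{\beta^2\ln\beta}\Big\}\Big\rfloor.$$

With $\delta=1/(10n)$, Theorem 7 meets this requirement with $\beta=O(\log^2n)$ and $\mathbb EB=\tilde O(d^2)$. The two bounds match up to logarithms when $N\ge d^2$.

Total regret alone is cheaper. Following the idea of online subsampling (Kong et al., 2021), exchange raw data, run KernelUCB on the synchronized data, and use $\pi_t=\hat\sigma_\tau^2(x_t)$. By Lemma 11 below, the pooled design matrix grows by a factor of at most $3$ in the semidefinite order during each epoch. Hence $\sum_t\pi_t\le3\sum_t\hat\sigma_{t-1}^2(x_t)\le12\gamma$. This preserves the usual total regret with $B=O(L\gamma)$.

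## 5 Conclusion

One federation can give every coalition its stand-alone regret rate while exchanging only compressed statistics. For linear kernels and large $N$, this takes $\tilde\Theta(d^2)$ synchronizations, compared with $\tilde O(d)$ for total regret.

Two questions remain. Our confidence set intersects exponentially many ellipsoids, and we do not know a polynomial-time replacement. The optimal synchronization count is also open for $N<d^2$ and for strictly round-robin arrivals, since our lower bound activates groups consecutively.

## Appendix A. Technical Lemmas

**Lemma 10 (Abbasi-Yadkori, 2012; Whitehouse et al., 2023).** *Let $v_s$ be $\mathcal F_s$-measurable vectors in a separable Hilbert space. Let $\xi_s$ be $\mathcal F_{s+1}$-measurable and $1$-sub-Gaussian given $\mathcal F_s$. Put $V_t=I+\sum_{s\le t}v_sv_s^\top$. With probability at least $1-\delta'$, for all $t$,*
$$\Big\|\sum_{s\le t}\xi_sv_s\Big\|_{V_t^{-1}}^2\le\ln\det V_t+2\ln(1/\delta').$$

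**Lemma 11.** *Suppose step $t$ calls a synchronization with probability $p_t=\min\{1,L\pi_t\}$, where $\pi_t\in[0,1]$ is $\mathcal F_t$-measurable. With probability at least $1-\delta/2$, every epoch satisfies $\sum\pi_t\le2$, and $B\le2L\sum_{t\le n}\pi_t+L$.*

*Proof.* Since $(1-p_t)e^{L\pi_t}\le1$, for each fixed $\tau$ the process
$$\mathbf 1\{\text{no call in }(\tau,t]\}\exp\Big(L\sum_{\tau<s\le t}\pi_s\Big)$$
is a nonnegative supermartingale. By Ville's inequality and a union bound over $\tau$, all intervals without a call have $\sum\pi_s\le1$, except with probability $ne^{-L}=\delta/4$. The calling step adds at most $1$.

If $B_t$ counts calls through step $t$, then $\exp(B_t-(e-1)\sum_{s\le t}p_s)$ is also a supermartingale. Markov's inequality gives the second claim, except with probability $e^{-L}\le\delta/4$. ∎

**Lemma 12.** *Fix $\psi_1,\psi_2,\dots$ of norm at most $1$ in a finite-dimensional space. Keep $\psi_r$ with probability $\|P_{r-1}\psi_r\|^2$, where $P_{r-1}$ projects onto the orthogonal complement of the vectors already kept. Then*
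$$\mathbb EP_r\preceq\Big(I+\sum_{l\le r}\psi_l\psi_l^\top\Big)^{-1}.$$

*Proof.* Write $\psi=\psi_r$, $P=P_{r-1}$ and $X=\mathbb EP$. Keeping $\psi$ subtracts $P\psi\psi^\top P/\|P\psi\|^2$ from $P$. Therefore
$$\mathbb EP_r=X-\mathbb E[P\psi\psi^\top P]\preceq X-X\psi\psi^\top X\preceq F(X),\qquad F(X):=X-\frac{X\psi\psi^\top X}{1+\psi^\top X\psi}.$$
The map $F$ is monotone on positive semidefinite matrices, because
$$v^\top F(X)v=\min_c\{(v-c\psi)^\top X(v-c\psi)+c^2\}.$$
Since $F(A^{-1})=(A+\psi\psi^\top)^{-1}$, induction finishes the proof. ∎

## Appendix B. Proof of Lemma 1

Number the outsiders $1,\dots,N_0$, where $N_0=N-s$, and take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{N_0}$. Put $b=\lceil sT/N_0\rceil\le T/4$, $\Delta=1/(100\sqrt b)$ and $f=-\Delta\mathbf e_0$. The noise is standard Gaussian.

For the first $b$ rounds, outsider $i$ has the single arm $\mathbf e_0/\sqrt2+\mathbf e_i/\sqrt{2b}$. Let $Y_i$ be its reward sum divided by $\sqrt b$. If $Y_i>0$, it then has the single arm $\mathbf e_i/\sqrt{2b}$ for $b$ rounds, with normalized reward sum $Y_i'$. After round $2b$, members of $S$ have the candidate set $\{0,\mathbf e_0\}$. All other candidate sets are $\{0\}$.

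The ridge estimate is the posterior mean under a standard Gaussian prior $\theta$. Under that prior, $Y_i=\sqrt{b/2}\,\theta_0+\theta_i/\sqrt2+\text{noise}$. The nuisance term $\theta_i/\sqrt2$ has variance $1/2$. Given $Y_i'$, it has mean $Y_i'/3$ and variance $1/3$. After round $2b$, the estimate of $f(\mathbf e_0)$ consequently has the sign of
$$\sqrt{b/2}\sum_iZ_i+\sum_{\text{past pulls of }\mathbf e_0}y_t,\qquad Z_i=\begin{cases}\frac23Y_i,&Y_i\le0,\\ \frac34(Y_i-Y_i'/3),&Y_i>0.\end{cases}$$

In the actual instance, $Y_i\sim\mathrm N(-1/(100\sqrt2),1)$, and $Y_i'$ is centered given $Y_i$. The $Z_i$ are independent with bounded variance, and
$$\mathbb EZ_i=\tfrac23\mathbb EY_i+\tfrac1{12}\mathbb EY_i^+\ge0.027.$$
The first term thus has mean at least $0.019N_0\sqrt b$. The drift of the second is never below $-\Delta sT\ge-0.01N_0\sqrt b$. Both fluctuations have variance $O(N_0b)$.

By the Chebyshev and Doob inequalities, the estimate stays positive with probability $1-O(1/N)$. The zero arm has index zero, so $S$ always chooses $\mathbf e_0$. Hence $R(S)\ge\Delta sT/2$, which is the claimed order. ∎

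## Appendix C. Proof of Lemma 3

Fix a test and put $\zeta_s=\langle\phi_s-z_s,f\rangle$, so $\zeta_s^2\le1/n$. Then
$$A_t(\hat f_t-f)=\sum_{s\le t}w_s\eta_sz_s+\sum_{s\le t}w_s\zeta_sz_s-f.$$
In the $A_t^{-1}$ norm, the last term is at most $1$, and the middle term is at most $(\sum w_s\zeta_s^2)^{1/2}\le1$.

For the first term, apply Lemma 10 with $v_s=\sqrt{w_s}z_s$, $\xi_s=\sqrt{w_s}\eta_s$ and $\delta'=\delta/(2n(4n)^m)$. This is legitimate because $w_s\in[0,1]$ and $z_s$ are $\mathcal F_s$-measurable. Since $2\ln(1/\delta')\le4\kappa$, we obtain $\|\hat f_t-f\|_{A_t}\le\alpha_t$ for all $t$.

There are $h+1\le n$ levels and $(2n)^m$ lists of length $m$. The failure probabilities sum to at most $\delta/2$. ∎

## Appendix D. Proof of Lemma 4

Fix the run. Let $J$ be the level-$j$ steps of $S$, and put $\Gamma=\ln\det(I+\sum_Jz_sz_s^\top)$. We have
$$z_sz_s^\top\preceq2\phi_s\phi_s^\top+2(\phi_s-z_s)(\phi_s-z_s)^\top.$$
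The inequality $\ln\det(I+X+Y)\le\ln\det(I+X)+\operatorname{tr}Y$ therefore gives $\Gamma\le4\gamma(S)+2$.

Apply Lemma 12 to the level-$j$ atoms of $S$, in creation order. Expectations below concern only this auxiliary sampling. Since $x\le2\ln(1+x)$ on $[0,1]$, the expected number kept is at most
$$\sum_r\psi_r^\top\Big(I+\sum_{l<r}\psi_l\psi_l^\top\Big)^{-1}\psi_r\le2\Gamma.$$

Let $U_u=I+\sum\psi\psi^\top$, summed over all level-$j$ atoms of $S$ created by time $u$. For a step $s$ with head $u$, Lemma 12 gives $\mathbb Ee_s\le z_s^\top U_u^{-1}z_s$.

Order $J$ by head time, and then by time within packets. Let $V_s$ be $I$ plus the sum of $zz^\top$ through $s$ in this order. If a stream's last head by time $u$ is $u'$, it contributes $G_{u'}$ to $U_u$. Its contribution to $V_s$ contains at most one further tail, and by (2) is at most $2G_{u'}+I/n$. There are at most $n$ streams, so $V_s\preceq2U_u$. Thus
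$$\mathbb E\sum_Je_s\le2\sum_Jz_s^\top V_s^{-1}z_s\le2\Gamma.$$
The last inequality holds because $z_s^\top V_s^{-1}z_s$ is at most the corresponding increment of $\ln\det V_s$.

Some outcome therefore has size plus residual at most $4\Gamma\le16\gamma(S)+8$. ∎

## Appendix E. Proofs of Lemmas 5 and 6

**Proof of Lemma 5(a).** In stage $0$ we have $w_se_s\le\rho w_s$.

For any head $u$, (2) gives
$$\sum_{s\in\mathrm{tail}(u)}e_s\le\|Q_u(G_u+I/n)Q_u\|\le\operatorname{tr}(Q_uG_u)+1/n\le E_u+1/n.$$
The last step uses that the projections $Q_u$ decrease over time.

Consider a stage $a\ge1$ of one stream, truncated at $t$. Both $E_u$ and $\nu_u$ are nondecreasing, so its packets of positive weight form an initial segment. Suppose this segment is nonempty. Let its last head be $u$, with weight $w$ and block number $b$. The stage's weighted residual is at most
$$w(2E_u+1/n)\le2\rho w2^a+1/n.$$

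If $b\ge1$, the preceding block has total weight at least $2^aw/2$. So $2\rho w2^a$ is at most $4\rho$ times the stage's total weight.

If $b=0$, then $w\le1/n$, so $2\rho w2^a\le2\cdot2^a/n$. The preceding stage contains at least $2^a$ steps. These terms therefore sum to at most $2$ over all streams and stages.

The terms $1/n$ sum to at most $1$, which proves (a). ∎

**Proof of Lemma 5(b).** If $\nu<6h$, at least $\nu/3$ steps lie in stage $0$. Each has weight $1$ or residual above $\rho$, so $\nu\le3(W+E/\rho)$.

Otherwise let $a\ge1$ be the last stage completed within the segment. Then $\nu<8h2^a$. If $E\le\rho2^a$, the last $h$ blocks of that stage have weight $1$, so $W\ge h2^a>\nu/8$. If $E>\rho2^a$, then $\nu<8hE/\rho$. ∎

**Proof of Lemma 6.** Put $M=10^6\kappa^2/\Delta^2$. Suppose the total weight first reaches $M$ at time $t$. At that time it is at most $2M$, and $n\ge M$.

The listed atoms span a space $V$ of dimension at most $m$, and $\operatorname{dist}(z_s,V)^2\le e_s$. Apply Fischer's determinant inequality to $V\oplus V^\perp$, bounding the second block by $\ln\det(I+X)\le\operatorname{tr}X$. With Lemma 5(a), this yields
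$$\ln\det A_t\le m\ln(1+n)+\sum_{s\le t}w_se_s\le\kappa+8\rho M+3\le5\kappa.\tag{6}$$
In particular, $\alpha_\tau\le5\sqrt\kappa$ for all $\tau\le t$.

Let $s\le t$ be a level-$j$ step whose preceding synchronization is $\tau$. By (1) and (5),
$$\Delta<\omega_s\le10\sqrt\kappa\,\big(\|z_s\|_{A_\tau^{-1}}+n^{-1/2}\big).$$
Since $n\ge M$, we have $10\sqrt{\kappa/n}\le\Delta/2$. Hence
$$\|z_s\|_{A_\tau^{-1}}^2\ge\frac{\Delta^2}{400\kappa}\ge v,\qquad v:=\frac{\Delta^2}{4\cdot10^4\kappa}.$$

A step with head $u$ has $\nu_s\le2\nu_u$. Thus $w_s>0$ implies $\nu_s\le2H$, and then $\pi_s\ge2v$ by (3). Each epoch, truncated at $t$, therefore has total weight $W\le1/v$. During that epoch, $\ln\det A$ increases by at least
$$\ln\Big(1+\sum_sw_s\|z_s\|_{A_\tau^{-1}}^2\Big)\ge\ln(1+Wv)\ge Wv/2.$$
Summing over epochs and using (6) gives $M\le10\kappa/v=0.4M$, a contradiction. ∎

## Appendix F. Proof of Theorem 7

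Work on the events of Lemmas 3 and 11. The rest of the argument is deterministic.

### F.1 Regret Analysis

Fix a nonempty $S$ and a level $j$. Put $m=\lceil16\gamma(S)+8\rceil$ and $\kappa=mL$. We claim that the number $n_j(S)$ of level-$j$ steps of $S$ satisfies
$$n_j(S)\le2\cdot10^8\kappa^2/\Delta_j^2.\tag{7}$$

This is trivial if $m>n$. Otherwise, pad the set from Lemma 4 to a list of length $m$. Padding cannot increase residuals, so the resulting test has total residual at most $m$ on these steps.

Truncate each level-$j$ stream of $S$ after $\lfloor H\rfloor$ steps. By Lemmas 5(b) and 6, their total length is at most
$$8\cdot10^6\kappa^2/\Delta^2+8hm/\rho\le1.68\cdot10^8\kappa^2/\Delta^2<\lfloor H\rfloor.$$
No stream was therefore shortened, and (7) follows.

Since $f\in\mathcal C$, the regret at step $t$ is at most $\omega_t$. Discarded steps contribute at most $n2^{-h}\le1$. With $\epsilon=\kappa/\sqrt{|S|T}$, we obtain
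$$R(S)\le1+2\epsilon|S|T+\sum_{j:\Delta_j>\epsilon}2\Delta_jn_j(S)=O\big(\kappa\sqrt{|S|T}\big).$$

### F.2 Communication Cost Analysis

Apply (7) with $S=[N]$, so $\kappa=O(\gamma L)$. By (3) and Cauchy–Schwarz,
$$\sum_{t\text{ of level }j}\pi_t\le\min\Big\{\Delta_j^2n_j([N]),\ 2\Delta_j\sqrt{Nn_j([N])}\Big\}=O\big(\kappa\min\{\kappa,\sqrt N\}\big).$$
Summing over $h+1$ levels and applying Lemma 11 bounds $B$.

A stream has $O(h^2)$ blocks. At every head that does not start a block, the violation of (2) implies that $\det(I+nG_u)$ has at least doubled since the previous head. This determinant is at most $(1+n^2)^q$. There are therefore $\tilde O(Nq)$ packets in total.

At each synchronization, at most one previously uploaded record per stream has changed. Thus $\tilde O(N(q+B))$ records are uploaded, each with $O(q^2)$ scalars, along with at most $Nq$ dictionary points. Forwarding them to $N$ clients gives the bound on $C$.

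Finally, consider a local dictionary of $r\le n$ points with kernel matrix $\mathbf K$. Each feature has squared distance above $1/n$ from its predecessors' span. Hence
$$r\ln2\le\ln\det(I+n\mathbf K)\le2\gamma_{nr}\le2\gamma_{n^2}.$$
For the linear kernel, independence of these features gives $r\le d$. ∎

## Appendix G. Proof of Theorem 9

Successive coalitions each receive a new direction. The environment can replace one direction by the current estimation error without changing its distribution. Only communication within that coalition's phase reveals the replacement in time.

**Construction.** For a sufficiently large absolute constant $c_1$, put
$$s=\lceil c_1\beta^2\ln\beta\rceil,\qquad\Delta^2=\frac{5\beta^2}{sT},\qquad\sigma^2=\frac{4\Delta^2}d,\qquad P=\Big\lfloor\min\Big\{\frac Ns,\frac{d^2}{20\beta^2}\Big\}\Big\rfloor.$$
Draw $f\sim\mathrm N(0,\sigma^2I_d)$. Markov's inequality gives $\Pr(\|f\|>1)\le4\Delta^2\le10^{-4}$.

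Take disjoint coalitions $S_1,\dots,S_P$ of size $s$. Phase $a$ consists of all $sT$ steps of $S_a$, each with candidate set $\{\pm x_a\}$. Remaining clients act last, with candidate set $\{0\}$. Multiplying a reward by the chosen sign gives an independent $\mathrm N(\langle f,x_a\rangle,1)$ observation, whatever the action.

In the *null environment*, let $\mathrm N(\mu_a,\Sigma_a)$ be the posterior of $f$ before phase $a$. Here
$$\Sigma_a^{-1}=\sigma^{-2}I+sT\sum_{b<a}x_bx_b^\top.$$
Draw $g_a\sim\mathrm N(0,\Sigma_a)$ using fresh randomness, and let $v_a$ be its projection onto $\mu_a^\perp$. Set
$$x_a=\Delta v_a/\|v_a\|^2\quad\text{if }\|v_a\|\ge\Delta,\qquad x_a=0\quad\text{otherwise}.$$
Then $\|x_a\|\le1$. The posterior formula is valid because $g_a$ is independent of $f$ given the past.

Since $PsT\le d/\sigma^2$, we have
$$\operatorname{tr}\Sigma_a\ge d^2/\operatorname{tr}\Sigma_a^{-1}\ge d\sigma^2/2=2\Delta^2,\qquad\Sigma_a\preceq\sigma^2I.$$
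Given the past, $\|v_a\|^2$ thus has mean at least $(2-4/d)\Delta^2$ and variance at most $32\Delta^4/d$. Consequently $\Pr(x_a=0)=O(1/d)$.

*Environment $a$* agrees with the null environment before phase $a$. In phase $a$ it uses $g_a=\xi(f-\mu_a)$, with an independent uniform sign $\xi$. Later candidate sets are $\{0\}$.

Let $\mathcal G$ consist of all protocol random seeds, the history before phase $a$, and $g_1,\dots,g_a$. It has the same law in both environments. Write $\theta=\langle f,x_a\rangle$. Conditionally on $\mathcal G$:

- In the null environment, $\theta$ is centered Gaussian with variance at most $4\Delta^2/d$.
- In environment $a$, if $x_a\ne0$, then $\theta=\xi\Delta$. The sign $\xi$ is still uniform, by symmetry of $f-\mu_a$.

**Every phase needs a chance of synchronization.** Suppose the null probability of a call in phase $a$ is at most $2\cdot10^{-4}$.

Given $\mathcal G$ and $\theta$, define a client's *silent run* as its behavior if no synchronization takes place during the phase. If it attempts a call, record the attempt and let it choose $x_a$ thereafter. The silent runs are independent. Let $p_i(\theta)$ be the probability that client $i$ attempts a call. A real call occurs with probability $1-\prod_i(1-p_i(\theta))$.

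By Markov's inequality, this quantity exceeds $0.01$ with null probability at most $0.02$. Also, $\Pr(|\theta|>\Delta)\le4/d$ in the null environment. For large $d_0$, it follows that with probability at least $0.95$ over $\mathcal G$, we have $x_a\ne0$ and some $\theta_0\in[-\Delta,\Delta]$ satisfies
$$\sum_ip_i(\theta_0)\le-\ln0.99<0.011.$$
Fix such $\mathcal G$ and $\theta_0$.

Under $\theta=\pm\Delta$, one client's log-likelihood ratio against $\theta_0$ is $\mathrm N(\varepsilon^2/2,\varepsilon^2)$, where
$$\varepsilon^2\le4T\Delta^2\le20/(c_1\ln\beta).$$
For large $c_1$, the likelihood ratio exceeds $2$ with probability at most $\beta^{-c_1/100}\le0.01/s$. Thus $p_i(\pm\Delta)\le2p_i(\theta_0)+0.01/s$. In environment $a$, a call therefore occurs with conditional probability at most $0.04$.

For large $c_1$, one client's observations under $\Delta$ and $-\Delta$ are also within total variation $0.1$. Averaged over $\xi$, each action in a silent run is wrong with probability at least $0.45$. At least a quarter of all $sT$ silent actions are then wrong with probability at least $(0.45-0.25)/0.75>0.26$. If this happens and no call occurs,
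$$R(S_a)\ge2\Delta\cdot sT/4>\beta\sqrt{sT}.$$

In environment $a$, this violation occurs together with $\|f\|\le1$ with probability at least $0.95(0.26-0.04)-10^{-4}>0.1$. Some fixed admissible $f$ therefore contradicts the assumed guarantee.

Hence, in the null environment, every phase contains a call together with $\|f\|\le1$ with probability at least $10^{-4}$. Summing over phases gives $\mathbb E[B\,\mathbf 1\{\|f\|\le1\}]\ge10^{-4}P$. Some fixed $f$ with $\|f\|\le1$ then has $\mathbb EB\ge10^{-4}P$, which proves the theorem. ∎
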